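# The Price of Many Candidates: Hardness of Information-Theoretic Clustering from the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning systems serve a large population with a few shared predictive distributions, and each user takes the one with the smallest log loss. Choosing these distributions is known as information-theoretic clustering, or $k$-means under the Kullback–Leibler divergence. Euclidean $k$-means has constant-factor approximations. For the Kullback–Leibler version, the best ratio known for $n$ users has been $O(\log n)$ since 2008, and only APX-hardness is known on the other side. In this paper, we show that no constant factor is possible under the Exponential Time Hypothesis. For every $\epsilon>0$, no polynomial-time algorithm achieves the ratio $(\log n)^{1/4-\epsilon}$, or the ratio $(\log d)^{1/2-\epsilon}$ on $d$ labels. The same bounds hold for minimum entropy impurity. The reduction is deterministic and needs no assumption about random instances. We also show that the hardness persists when the algorithm may use far more than $k$ candidates.

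## 1 Introduction

The Kullback–Leibler divergence $\mathrm{KL}(p\|q)$ is the extra log loss paid for predicting with $q$ when the data follow $p$. Suppose that each of $n$ users has a distribution $p_x$ over $d$ labels. A separate predictor for everyone has no extra loss but is expensive to store, while a single predictor ignores the differences between users. In between, we may keep $k$ candidates and let every user take the best one:
$$\min_{q_1,\dots,q_k}\ \sum_x\ \min_{j\in[k]}\mathrm{KL}(p_x\|q_j).$$
This objective underlies the information bottleneck with hard clusters [22] and Bregman clustering of count data [5]. Up to an additive term, it is the entropy impurity used for decision-tree splits and channel quantization [9].

Chaudhuri and McGregor [8] gave an $O(\log n)$-approximation for this problem. Whether a constant factor is achievable has remained open. We answer this question negatively under the Exponential Time Hypothesis (ETH), by ruling out the ratios $(\log n)^{1/4-\epsilon}$ and $(\log d)^{1/2-\epsilon}$ (Theorems 1 and 2). Together with [8], this shows that under ETH the best polynomial-time ratio is $(\log n)^{\Theta(1)}$.

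Our framing in terms of users and candidates follows the work of Yuan and Tang [23] on personalized submodular maximization. They rewrite a best-of-several objective as a partition of the users, replace exhaustive search by independent random draws, and analyze a random two-way partition through anti-concentration. These three steps have loose analogues in our lower bound. The partition view reduces the problem to counting how many users one candidate can serve. Random draws supply the candidates when the input formula is satisfiable. Anti-concentration of a random partition lets us write down the users without knowing a satisfying assignment.

### 1.1 Related Work

Ackermann, Blömer and Sohler [3] gave approximation schemes for fixed $k$ when all probabilities are bounded away from zero. For entropy impurity, constant factors are known for $k=2$ [19], and the ratio $O(\log^2\min\{d,k\})$ is known in general [10]. Ackermann, Blömer and Scholz [2] proved NP-hardness. The closest work to ours is that of Cicalese and Laber [9], who proved that both objectives are APX-hard and drew attention to the gap between upper and lower bounds. Their result excludes only some ratio slightly above one. The equivalence between candidates and partitions is older than [23]; see [17] and [5].

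Our proof borrows several tools.

- Reductions of subexponential size appear in [1, 20], and bundling queries along a low-degree manifold appears in [4].
- Feige and Kilian [12] used zero knowledge to obtain hardness of covering problems. Our secret-sharing gadget is a simple case of the constructions in [15, 16], and masking by a random polynomial follows [7].
- Lemma 5 is an integer version of the hashing argument for subset sums [13].
- Lemma 8 uses the strict convexity of the sphere, as Behrend's construction does [6]. Lemma 9 is a fingerprint argument in the style of Kleitman and Winston [18].

The new ingredient is to attach the exact Gram matrix of an integer-valued proof to every label. This leaves few ways to mix different proofs, yet it reveals almost nothing about the assignment.

## 2 Problem Formulation

The input consists of a set $X$ of $n$ users, a set $\Omega$ of $d$ labels, a rational distribution $p_x$ on $\Omega$ for each user, and an integer $k$. Different users may have the same distribution. Logarithms are in base two. Let $H$ denote entropy, and define
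$$\mathrm{loss}(p,q)=\sum_{\omega\in\Omega}p(\omega)\log\frac1{q(\omega)}=H(p)+\mathrm{KL}(p\|q).$$
The *average loss* of a list of candidates is the average over users of $\min_j\mathrm{loss}(p_x,q_j)$. We study two problems.

> **P.0** Minimize $\sum_{x\in X}\min_{j\in[k]}\mathrm{KL}(p_x\|q_j)$ over distributions $q_1,\dots,q_k$.

> **P.1** Minimize $\sum_j|X_j|\,H(c_j)$ over partitions of $X$ into at most $k$ groups $X_j$, where $c_j$ is the mean of $p_x$ over $X_j$.

The objective of **P.1** is the entropy impurity. Let $OPT_0$ and $OPT_1$ denote the two optimal values.

**Lemma 1.** *The smallest average loss of $k$ candidates is $OPT_1/n$, and $OPT_1=OPT_0+\sum_xH(p_x)$. The means of a partition have average loss at most its impurity divided by $n$.*

*Proof:* For every group $X_j$ and distribution $q$,
$$\sum_{x\in X_j}\mathrm{loss}(p_x,q)=|X_j|\big(H(c_j)+\mathrm{KL}(c_j\|q)\big).$$
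Given candidates, group the users by their best candidate. The impurity of this partition is at most the total loss. Given a partition, take $q_j=c_j$. The total loss is then at most the impurity. The identity for $OPT_0$ follows from $\mathrm{loss}=H+\mathrm{KL}$. $\Box$

We use two published results.

1. ETH implies that no deterministic algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$ [14].
2. There are constants $\gamma_0>0$ and $\Delta$, and a polynomial-time map from 3SAT formulas with $m$ clauses to formulas with $M\le m(\log m)^{O(1)}$ clauses, with the following properties [11, 21]. Each clause has three distinct variables, and each variable occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment falsifies at least $\gamma_0M$ clauses of the output.

From now on, "the formula" means the output of this map.

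A natural reduction would split a proof into blocks and create one user for every valid local view of some blocks. A satisfying assignment then gives a candidate that serves many users. Unfortunately, so does a candidate that lists two possible contents for each block. It pays only one extra bit and may serve exponentially many views. The construction below is designed to exclude such candidates.

## 3 Reduction Design

Fix an integer $a\ge3$. Constants in asymptotic notation may depend on $a$. Let $h$ be the least power of two with $h^{2a+12}\ge M$. We assume that $h$ is sufficiently large, since otherwise the formula can be decided directly. The notation $\tilde O$ hides powers of $\log h$. Set
$$s=2a+12,\qquad t=h^a/2,\qquad V=h^{a+3}.$$

**Items and tests.** Write each clause $C$ as an equation $\prod_{c=1}^3(w_c+o_c)=0$ over $\mathbb F_2$, where the $w_c$ are its variables and the $o_c$ are constants. Write each variable as a sum of shares, $w=w^1+\dots+w^s$. The equation then says that the $s^3$ terms
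$$\prod_{c=1}^3\big(w_c^{i_c}+o_c\mathbf 1[i_c=1]\big),\qquad (i_1,i_2,i_3)\in[s]^3,$$
sum to zero.

Create one *item* for each term, and join the items of each clause by a complete graph. The *symbol* of an item consists of values for its three shares and one bit for each of its edges. A symbol is *legal* if its edge bits sum to its term.

Two distinct items are *neighbors* if their clauses have a variable in common. Each pair of neighbors defines a *test*. The test passes if both symbols are legal and they agree on every share and edge bit that both hold. Let $E$ be the set of tests. Every item has $O(1)$ neighbors, and $|E|=\Theta(M)$.

**Blocks.** Color the items with $O(1)$ colors so that neighbors get different colors. Cut each color class into as few pieces of at most $2s^3h^{a+9}$ items as possible. This gives at most $V/2+O(1)$ *blocks*. Add empty blocks until there are $V$.

An assignment of symbols is now a *table* $\sigma\in\{0,1\}^{\ell\times V}$, with one column per block and $\ell=O(h^{a+9})$. Unused entries are zero.

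A sequence $S\in E^t$ *opens* the blocks that contain the items of its tests, and all items in those blocks. We call $S$ *safe* if, for every variable, fewer than $s$ items of the clauses containing that variable are opened. A content of the opened blocks is *locally valid* if all opened symbols are legal and all tests between opened items pass.

If the formula is satisfiable, fix a satisfying assignment and draw an *honest table* as follows. Share each variable uniformly at random. Then, independently for each clause, choose edge bits uniformly among those that make all its items legal. Such bits exist because, on a connected graph, any vertex demands in $\mathbb F_2$ with sum zero are met by some edge bits.

**Lemma 2.**

*(i) If the formula is unsatisfiable, every table fails at least a $\gamma$ fraction of the tests, for a constant $\gamma\in(0,1]$.*

*(ii) At least half of the sequences in $E^t$ are safe.*

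*(iii) Every safe $S$ has a locally valid content. If the formula is satisfiable, the opened part of an honest table is uniform over the locally valid contents.*

*Proof:* (i) Read each share from one fixed item that holds it. This defines an assignment to the variables. Suppose that all tests touching the items of a clause pass. Then those items hold the chosen shares. Summing their legality equations counts each edge bit twice, so the terms sum to zero and the clause is satisfied. A test touches at most two clauses. Hence at least $\gamma_0M/2=\Omega(|E|)$ tests fail.

(ii) Fix a variable. The $O(1)$ items of its clauses are pairwise neighbors, so they lie in different blocks. A uniform test opens one of these blocks with probability $O(h^{a+9}/M)=O(h^{-a-3})$. To open $s$ of them, at least $s/2$ of the $t$ tests must do so. This has probability at most
$$\big(t\cdot O(h^{-a-3})\big)^{s/2}=O(h^{-3a-18}).$$
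A union bound over the $O(h^{2a+12})$ variables proves the claim.

(iii) Since $S$ is safe, each clause has an unopened item. The edge from an opened item to that unopened item occurs in no other opened item's equation. Thus, for any values of the visible shares, the equations of the opened items are solvable, and their number of solutions does not depend on the shares.

In an honest table, fewer than $s$ shares of each variable are visible, so the visible shares are independent and uniform. Now condition on all shares. Every solution of the opened items' equations extends to the whole clause, because the unopened items form a connected graph whose remaining demands sum to zero. By linearity, all solutions have equally many extensions. So the visible edge bits are uniform over these solutions. $\Box$

**Positions.** We next arrange the blocks opened by $S$ along a polynomial map with integer values. Let $b=\log V$ and $D=bh$, and identify the blocks with $\{0,1\}^b$. Consider the grids
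$$\Gamma_0=\{0,\dots,h-1\}^a\ \subset\ \Gamma_1=\{0,\dots,D-1\}^a\ \subset\ \Gamma=\{0,\dots,4aD-1\}^a.$$
The $2t$ points of $\Gamma_0$ are called *nodes*. Split them into $t$ fixed pairs, and let the $i$-th pair carry the two blocks of the $i$-th test of $S$. We use three families of polynomials.

- The map $\phi_S:\mathbb R^a\to\mathbb R^b$ has degree less than $h$ in each variable and sends every node to the block it carries.
- For $v\in\{0,1\}^b$, the polynomial $\chi_v$ is multilinear and equals the indicator of $v$ on $\{0,1\}^b$.
- For $\zeta\in\Gamma_1$, the polynomial $\Lambda_\zeta$ has degree less than $D$ in each variable and equals the indicator of $\zeta$ on $\Gamma_1$.

Let $N=V+|\Gamma_1\setminus\Gamma_0|=O(h^{a+3})$. Define the *position*
$$\psi_S(z)=\Big(\big(\chi_v(\phi_S(z))\big)_{v\in\{0,1\}^b},\ \big(\Lambda_\zeta(z)\big)_{\zeta\in\Gamma_1\setminus\Gamma_0}\Big)\in\mathbb R^N,$$
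and let $\Psi=\{\psi_S(z):S\in E^t,\ z\in\Gamma\}$. We write $\mathbf e_v$ for the unit vector of coordinate $v$.

**Lemma 3.**

*(i) The vectors in $\Psi$ are integral. Both $|\Psi|$ and the absolute values of their entries are at most $2^{O(h\log^2h)}$.*

*(ii) For every $u\in\mathbb R^N$, the polynomial $\langle u,\psi_S(z)\rangle$ is either identically zero or vanishes on at most a quarter of $\Gamma$.*

*(iii) If node $z$ carries block $v$, then $\psi_S(z)=\mathbf e_v$.*

*(iv) If $S$ does not open block $v$, there is an $f_v\in\mathbb Z^N$ orthogonal to every $\psi_S(z)$, whose first $V$ entries form the indicator of $v$, with $\|f_v\|_\infty\le2^{O(h\log^2h)}$.*

*Proof:* (i) A Lagrange basis polynomial on consecutive integers is integer-valued on $\mathbb Z$. Hence $\phi_S$ and $\Lambda_\zeta$ are integer-valued. On $\Gamma$, the Lagrange formula gives
$$\|\phi_S(z)\|_\infty\le h^a(4aD)^{ah}=2^{O(h\log h)},\qquad|\Lambda_\zeta(z)|\le(4aD)^{aD}=2^{O(h\log^2h)}.$$
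Each $\chi_v$ is a product of $b=O(\log h)$ linear factors, which gives the bound on the entries. The position $\psi_S(z)$ is determined by $z$ and the $b$ integers in $\phi_S(z)$, which gives the bound on $|\Psi|$.

(ii) The polynomial has degree less than $D$ in each variable, so its total degree is less than $aD$. The grid $\Gamma$ has side $4aD$, and the Schwartz–Zippel lemma applies.

(iii) This follows from the definitions.

(iv) The polynomial $\chi_v\circ\phi_S$ vanishes on $\Gamma_0$. Interpolating it on $\Gamma_1$ gives
$$\chi_v(\phi_S(z))=\sum_{\zeta\in\Gamma_1\setminus\Gamma_0}\chi_v(\phi_S(\zeta))\,\Lambda_\zeta(z).$$
So we may set entry $\zeta$ of $f_v$ to $-\chi_v(\phi_S(\zeta))$. $\Box$

**Users.** Set $B=2^{h^2}$, $Q=B^2$ and $r=Nh^3$. A *random encoding* of a table $\sigma$ is an integer matrix $U$ with $N$ columns and $\ell+r$ rows.

- Its first $\ell$ rows are $2(\sigma\mid\rho)$, where $\rho$ is uniform in $[B]^{\ell\times(N-V)}$.
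- Its last $r$ rows form an independent uniform matrix $W\in[Q]^{r\times N}$.

The *$S$-view* of $U$ is the pair $(A,G)$, where
$$A(z)=U\psi_S(z),\qquad G=U^\top U.$$

For safe $S$, let $P_S$ be the distribution of the $S$-view in the following *simulation*. Choose a uniform locally valid content for the opened blocks, fill the other blocks with zeros, and take a random encoding of this table. The simulation does not use a satisfying assignment.

Each user will be a triple $x=(S,A,G)$. Its *label at* $z\in\Gamma$ is
$$\omega_x(z)=\big(\psi_S(z),\,A(z),\,G\big).$$
Its distribution $p_x$ is that of $\omega_x(z)$, where $z$ is uniform on $\Gamma_0$ with probability $1/2$ and uniform on $\Gamma$ otherwise. In particular, $H(p_x)\le\log|\Gamma|=O(\log h)$.

A view has *level* $\lambda$ for $S$ if its probability under $P_S$ lies in $(2^{-\lambda-1},2^{-\lambda}]$. Algorithm 1 keeps the views of a single level.

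> **Algorithm 1** Enumeration-based Reduction
>
> 1. Build the items, tests and blocks.
> 2. **for** each safe $S\in E^t$ **do** enumerate all choices of the simulation and compute $P_S$.
> 3. Choose the integer $\lambda\ge0$ that maximizes $\sum_{S\text{ safe}}P_S(\text{views of level }\lambda)$.
> 4. $X\leftarrow\{(S,A,G): S\text{ is safe and }(A,G)\text{ has level }\lambda\text{ for }S\}$.
> 5. $\Omega\leftarrow\{\omega_x(z):x\in X,\ z\in\Gamma\}$.
> 6. $T\leftarrow2^{\lambda+2}h$ and $k\leftarrow T+1$.
> 7. **return** $(p_x)_{x\in X}$ and $k$.

**Lemma 4.** *There is an integer $R=\tilde O(h^{2a+11})$ such that Algorithm 1 runs in time $2^{O(R)}=2^{o(m)}$, both $\log n$ and $\log d$ are $O(R)$, and*
$$n\ge\frac{2^\lambda|E|^t}{2(R+1)},\qquad T\le8h(R+1)\frac n{|E|^t}.\tag{1}$$

*Proof:* The simulation chooses uniformly from a set of size at most
$$2^{2t\ell}\,B^{\ell|\Gamma_1|}\,Q^{rN}=2^{\tilde O(h^{2a+11})}.$$
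Choose $R=\tilde O(h^{2a+11})$ so that both this number and $|E|^t$ are at most $2^R$. The bounds on time and size follow. We have $R=o(m)$ because $h^{2a+12}=O(M)$ and $M\le m(\log m)^{O(1)}$.

Every possible view has probability at least $2^{-R}$, so there are at most $R+1$ levels. By Lemma 2(ii), the maximum in line 3 is at least $|E|^t/(2(R+1))$. Each user contributes at most $2^{-\lambda}$ to it. This proves the first inequality in (1), and the second follows from the first. $\Box$

## 4 Analysis for Satisfiable Formulas

We show that $T$ random encodings of honest tables serve almost all users. The difficulty is that $G$ depends on the whole table, including the blocks that the simulation fills with zeros. The rows of $W$ hide this dependence.

We begin by showing that, when these rows are split into two random groups, the difference between the group sums is almost invariant under small shifts. Distances between random variables are in total variation.

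**Lemma 5.** *Let $W\in[Q]^{r\times N}$ and $\xi\in\{-1,1\}^r$ be independent and uniform. For every $\delta\in\mathbb Z^N$ with $\|\delta\|_\infty\le3B$, the pairs $(W,W^\top\xi)$ and $(W,W^\top\xi+2\delta)$ are at distance $2^{-\Omega(h^2)}$.*

*Proof:* By the triangle inequality, at the cost of a factor $N$ we may assume that $\delta$ has only one nonzero entry $\delta_0$. Let $c$ be the corresponding column of $W$, and fix all other columns. Partition $\{-1,1\}^r$ into classes $F$ according to the inner products with the fixed columns. There are at most $(3rQ)^N$ classes. Put
$$\pi_F=2^{-r}|F|,\qquad\mu_F(y)=\Pr_\xi[\xi\in F,\ \langle c,\xi\rangle=y],\qquad g_F(y)=\mu_F(y)-\mu_F(y+2\delta_0).$$
It suffices to bound $\mathbb E_c\sum_{F,y}|g_F(y)|$.

Expanding the square gives
$$\mathbb E_c\sum_yg_F(y)^2=\frac2{4^r}\sum_{\xi,\xi'\in F}\Big(\Pr_c[\langle c,\xi-\xi'\rangle=0]-\Pr_c[\langle c,\xi-\xi'\rangle=2\delta_0]\Big).$$
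Suppose that $\xi$ and $\xi'$ differ in at least two places $i,i'$. Then $\langle c,\xi-\xi'\rangle/2$ is $\pm c_i\pm c_{i'}$ plus an independent integer. The mass function of $\pm c_i\pm c_{i'}$ changes by at most $Q^{-2}$ between consecutive integers. So the summand is at most $|\delta_0|/Q^2$.

For each $\xi$ there are at most $r+1$ remaining choices of $\xi'$, and each contributes at most one. Hence
$$\mathbb E_c\sum_yg_F(y)^2\le2\pi_F^2\frac{|\delta_0|}{Q^2}+2\pi_F(r+1)2^{-r}.$$

Each $g_F$ is supported on at most $6rQ$ integers, and $\sum_F\pi_F=1$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E_c\sum_{F,y}|g_F(y)|\Big)^2\le6rQ\sum_F\frac{\mathbb E_c\sum_yg_F(y)^2}{\pi_F}\le\frac{12r|\delta_0|}Q+12r(r+1)Q\,(3rQ)^N2^{-r}.$$
The first term is at most $36r/B=2^{-\Omega(h^2)}$. The second is $2^{O(Nh^2)-Nh^3}$. $\Box$

**Lemma 6.** *If two tables $\sigma,\sigma'$ agree on the blocks opened by $S$, then the $S$-views of their random encodings are at distance at most $2^{-h}$.*

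*Proof:* Let $J=(W\psi_S(\cdot),\,W^\top W)$ be the contribution of $W$ to the view. For a matrix $Z$, write $J+Z$ for the result of adding $Z$ to the second component.

Let $f\in\mathbb Z^N$ be orthogonal to all $\psi_S(z)$, with $\|f\|_\infty\le2^{O(h\log^2h)}$. Let $\delta\in\mathbb Z^N$ satisfy $\|\delta\|_\infty\le3B$. We claim that
$$J\ \text{ and }\ J+2(\delta f^\top+f\delta^\top)\ \text{ are at distance }2^{-\Omega(h^2)}.\tag{2}$$

To see this, take a uniform $\xi\in\{-1,1\}^r$. The matrix $W+\xi f^\top$ is at distance at most $rN\|f\|_\infty/Q=2^{-\Omega(h^2)}$ from $W$. With $y=W^\top\xi$, its contribution to the view is
$$J'=\big(W\psi_S(\cdot),\ W^\top W+yf^\top+fy^\top+rff^\top\big).$$
This is a function of $(W,y)$, and replacing $y$ by $y+2\delta$ adds $2(\delta f^\top+f\delta^\top)$ to it. Lemma 5 therefore proves (2) for $J'$. Since $J$ and $J'$ are at distance $2^{-\Omega(h^2)}$, (2) also holds for $J$.

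Now let $u_i$ be the $i$-th row of $(\sigma\mid\rho)$, written as a column vector. Using Lemma 3(iv), define
$$f^{(i)}=\sum_{v\text{ unopened}}(\sigma'_{iv}-\sigma_{iv})f_v,\qquad u_i'=u_i+f^{(i)}.$$
The vectors $u'_i$ are the rows of a matrix $(\sigma'\mid\rho')$. Here $\rho'$ is $\rho$ plus a fixed matrix with entries of size $2^{O(h\log^2h)}$. Since $B=2^{h^2}$, the matrix $\rho'$ is at distance $2^{-\Omega(h^2)}$ from $\rho$.

It remains to compare, for fixed $\rho$, the views with top rows $2u_i$ and with top rows $2u_i'$. The first $\ell$ coordinates of $A$ are the same in both, because $f^{(i)}$ is orthogonal to all $\psi_S(z)$. The contribution of row $i$ to $G$ changes by
$$4\big(u_i'u_i'^\top-u_iu_i^\top\big)=2\big(\delta_if^{(i)\top}+f^{(i)}\delta_i^\top\big),\qquad\text{where }\delta_i=2u_i+f^{(i)}.$$
We have $\|\delta_i\|_\infty\le3B$. Applying (2) once for each row bounds the total distance by $(\ell+1)2^{-\Omega(h^2)}\le2^{-h}$. $\Box$

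A set of labels *covers* a user if it contains all labels of that user. Let $\eta=9(R+1)2^{-h}$.

**Lemma 7.** *If the formula is satisfiable, there are $T$ sets of labels such that all but $\eta n$ users are covered by one of them. Each set has at most $|\Psi|$ labels, all with the same third component.*

*Proof:* Let $P'_S$ be the distribution of the $S$-view of a random encoding of an honest table. For safe $S$, erasing the unopened blocks of an honest table gives the table of the simulation, by Lemma 2(iii). Lemma 6 then shows that $P_S$ and $P'_S$ are at distance at most $2^{-h}$.

Call a user $(S,A,G)$ *deficient* if $P'_S(A,G)<2^{-\lambda-2}$. For such a user, $P_S(A,G)-P'_S(A,G)>2^{-\lambda-2}$. So each $S$ has at most $2^{\lambda+2-h}$ deficient users. By (1), their total number is at most $8(R+1)2^{-h}n$.

Draw $T$ independent honest tables, and let $U_1,\dots,U_T$ be independent random encodings of them. Define
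$$L_j=\{(\psi,\ U_j\psi,\ U_j^\top U_j):\psi\in\Psi\}\cap\Omega.$$
The set $L_j$ covers $(S,A,G)$ whenever the $S$-view of $U_j$ is $(A,G)$. A user that is not deficient is therefore missed by all sets with probability at most $(1-2^{-\lambda-2})^T\le2^{-h}$. The expected number of uncovered users is at most $\eta n$, so some outcome has the required property. $\Box$

**Corollary 1.** *Let $X'\subseteq X$ be nonempty. Suppose that $j$ sets of at most $|\Psi|$ labels cover all but $3\eta|X'|$ users of $X'$. Then $j+1$ candidates achieve average loss $O(h\log^2h)$ on $X'$. In particular, if the formula is satisfiable, then $OPT_0\le OPT_1=O(nh\log^2h)$.*

*Proof:* Take the uniform distribution on each nonempty set, and the uniform distribution on all labels. The average loss is at most $\log|\Psi|+3\eta\log d$, which is $O(h\log^2h)$ by Lemmas 3 and 4. The last statement follows from Lemmas 1 and 7. $\Box$

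## 5 Analysis for Unsatisfiable Formulas

We now bound the number of users that one candidate can serve. Call two labels $(\psi,y,G)$ and $(\psi',y',G')$ *compatible* if
$$G=G'\qquad\text{and}\qquad\langle y,y'\rangle=\psi^\top G\psi'.$$
Every user is the view of an actual matrix, so any two labels of one user are compatible. In particular, every label in $\Omega$ is compatible with itself.

A label in $\Omega$ is *false* for the user $x=(S,A,G)$ if it has the form $(\psi_S(z_0),y,G)$ with $z_0\in\Gamma$ and $y\ne A(z_0)$.

**Lemma 8.** *A label that is false for $x$ is compatible with $\omega_x(z)$ for at most a quarter of the points $z\in\Gamma$.*

*Proof:* Both $(\psi_S(z_0),y,G)$ and $\omega_x(z_0)$ are compatible with themselves, so $\|y\|=\|A(z_0)\|$. Consider the polynomial
$$P(z)=\langle A(z_0)-y,\ A(z)\rangle.$$
Since $\langle A(z_0),A(z)\rangle=\psi_S(z_0)^\top G\psi_S(z)$, the false label is compatible with $\omega_x(z)$ exactly when $P(z)=0$. The equality of norms gives
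$$P(z_0)=\tfrac12\|A(z_0)-y\|^2>0.$$
Thus $P$ is a nonzero polynomial of the form in Lemma 3(ii), and the claim follows. $\Box$

A set $L\subseteq\Omega$ *serves* a user $x$ if $p_x(L)\ge1-\gamma/16$. Let $K=\lfloor\gamma\sqrt t/2\rfloor$.

**Lemma 9.** *If the formula is unsatisfiable, every set $L$ of at most $2^K$ labels serves at most $2^{-\gamma^2t/2}|E|^t$ users.*

*Proof:* Let $L$ serve $x=(S,A,G)$. Call a point $z\in\Gamma$ *listed* for $x$ if $\omega_x(z)\in L$. By the definition of $p_x$, at least $7/8$ of $\Gamma$ is listed, and at most $(\gamma/8)\cdot2t=\gamma t/4$ nodes are unlisted.

Choose $K+1$ listed points independently and uniformly. By Lemma 8, a given false label is compatible with the label of $x$ at one such point with probability at most $(1/4)/(7/8)<1/2$. The expected number of false labels in $L$ that are compatible with all $K+1$ chosen labels is therefore less than one.

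Hence there is a tuple $\Phi\in L^{K+1}$ of labels of $x$ such that no false label in $L$ is compatible with every member of $\Phi$. Fix one such tuple for each served user, and call it the user's *fingerprint*. There are at most $2^{K(K+1)}\le2^{\gamma^2t/2}$ fingerprints. We now count the users with a given fingerprint $\Phi$.

The tuple $\Phi$ determines $G$. Define a partial function $F_\Phi$ on positions as follows. If there is exactly one $y$ such that $(\psi,y,G)$ lies in $L$ and is compatible with every member of $\Phi$, set $F_\Phi(\psi)=y$. This function depends only on $L$ and $\Phi$. For every user $(S,A,G)$ with fingerprint $\Phi$,
$$F_\Phi(\psi_S(z))=A(z)\qquad\text{for all listed }z.\tag{3}$$
Indeed, the user's own label is compatible with $\Phi$, and every other value of $y$ gives a false label.

First, $\Phi$ and $S$ determine the user. If $(S,A,G)$ and $(S,A',G)$ both have fingerprint $\Phi$, then (3) shows that $A$ and $A'$ agree on at least $3/4$ of $\Gamma$. Applying Lemma 3(ii) to each coordinate gives $A=A'$.

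Second, few sequences $S$ are possible. Define a table $\sigma_\Phi$ whose column $v$ consists of the first $\ell$ entries of $F_\Phi(\mathbf e_v)$, divided by two. Use the zero column if this is undefined or is not a possible content of block $v$.

By Lemma 3(iii) and (3), $\sigma_\Phi$ agrees with the user's simulated table on every block carried by a listed node. That table passes every test of $S$. So $\sigma_\Phi$ fails at most $\gamma t/4$ of the tests of $S$.

On the other hand, $\sigma_\Phi$ does not depend on $S$, and it fails at least a $\gamma$ fraction of $E$ by Lemma 2(i). By Hoeffding's inequality, the fraction of sequences in $E^t$ with at most $\gamma t/4$ failures is at most
$$\exp\big(-2(3\gamma/4)^2t\big)\le2^{-\gamma^2t}.$$
Thus each fingerprint belongs to at most $2^{-\gamma^2t}|E|^t$ users. Multiplying by the number of fingerprints proves the lemma. $\Box$

Let $g=\gamma K/32$, so that $g=\Theta(h^{a/2})$.

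**Corollary 2.** *Suppose that the formula is unsatisfiable, and let $X'\subseteq X$ be nonempty. Every list of at most $2^{\gamma^2t/3}|X'|/|E|^t$ candidates has average loss greater than $g$ on $X'$.*

*Proof:* Suppose that the average loss is at most $g$. Then at least half of the users of $X'$ have loss at most $2g$ with their best candidate.

For a candidate $q$, the set $L=\{\omega:q(\omega)\ge2^{-K}\}$ has at most $2^K$ labels. If $\mathrm{loss}(p_x,q)\le2g$, Markov's inequality gives $p_x(\Omega\setminus L)\le2g/K=\gamma/16$, so $L$ serves $x$. Summing the bound of Lemma 9 over the candidates gives $|X'|/2\le2^{-\gamma^2t/6}|X'|$. This is false for large $h$. $\Box$

Corollaries 1 and 2 leave a gap between $O(h\log^2h)$ and $\Omega(h^{a/2})$. Taking $a$ large gives our main result.

**Theorem 1.** *Assume ETH, and let $0<\epsilon<1/4$. Neither **P.0** nor **P.1** has a polynomial-time $(\log n)^{1/4-\epsilon}$-approximation. In particular, neither has a polynomial-time constant-factor approximation.*

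*Proof:* Take $a=\lceil8/\epsilon\rceil$. Run Algorithm 1 and then the supposed approximation algorithm. If it returns a partition, use the group means as candidates. Compute the average loss to within one, and accept if the result is at most $g/2$. By Lemma 4, the total time is $2^{o(m)}$.

Since $\log n\le h^{2a+12}$, the approximation ratio is at most
$$h^{(2a+12)(1/4-\epsilon)}\le h^{a/2-2}.$$
Any constant ratio also satisfies this bound for large $h$.

If the formula is satisfiable, Lemma 1 and Corollary 1 bound the average loss of the output by
$$h^{a/2-2}\cdot O(h\log^2h)+\max_xH(p_x)=o(g),$$
and we accept.

If the formula is unsatisfiable, note that (1) gives $k\le2^hn/|E|^t$, and that $h=o(t)$. Corollary 2 shows that the average loss exceeds $g$, and we reject. This decides 3SAT in time $2^{o(m)}$, contradicting ETH. $\Box$

The matrix $G$ takes up most of the description of a label. Treating each value of $G$ separately gives a larger exponent in terms of $d$.

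**Theorem 2.** *Assume ETH, and let $0<\epsilon<1/2$. Neither **P.0** nor **P.1** has a polynomial-time $(\log d)^{1/2-\epsilon}$-approximation.*

*Proof:* Again take $a=\lceil8/\epsilon\rceil$. Let $X_G$ be the set of users with Gram matrix $G$, and let $n_G=|X_G|$. For every $G$ with $n_G\ge2^{-h}|E|^t$, form an instance from $X_G$ and its labels, with
$$k_G=\big\lceil2^hn_G/|E|^t\big\rceil\le2^{h+1}n_G/|E|^t$$
candidates. Run the approximation algorithm on each instance, and accept if some output passes the loss test in the proof of Theorem 1. There are at most $n$ instances, so the time is $2^{o(m)}$. If the formula is unsatisfiable, Corollary 2 shows that we reject.

Suppose that the formula is satisfiable. Let $T_G$ be the number of nonempty sets in Lemma 7 with third component $G$, and let $\eta_G$ be the uncovered fraction of $X_G$. Choose $G$ with probability $n_G/n$. Then $\mathbb E[T_G/n_G]\le T/n$ and $\mathbb E[\eta_G]\le\eta$. By Markov's inequality and (1), some $G$ satisfies
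$$\eta_G\le3\eta\qquad\text{and}\qquad T_G\le24h(R+1)\,n_G/|E|^t.$$
Since $3\eta<1$, we have $T_G\ge1$. Hence $n_G\ge2^{-h}|E|^t$ and $T_G+1\le k_G$. This instance is therefore among those we run, and by Corollary 1 its optimal average loss is $O(h\log^2h)$.

A label of this instance is determined by a position and by $\ell+r=O(h^{a+9})$ integers of $O(h^2)$ bits each. So the logarithm of its number of labels is at most $h^{a+12}$. The approximation ratio is then at most $h^{(a+12)(1/2-\epsilon)}\le h^{a/2-2}$, and we accept as in Theorem 1. $\Box$

Both theorems extend to randomized algorithms under the randomized form of ETH.

*Discussion on Scenarios with More than $k$ Candidates.* An algorithm might return $\beta k$ candidates and compete with the best $k$. Theorem 1 still holds for $\beta=2^{(\log n)^{1/2-\epsilon}}$. With the same choice of $a$,
$$\log\beta\le h^{(2a+12)(1/2-\epsilon)}\le h^{a-1}=o(t).$$
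So Corollary 2 applies to $\beta k$ candidates, and the rest of the proof is unchanged. In particular, a polylogarithmic factor of extra candidates does not restore a constant ratio.

Our results do not determine the exponent of $\log n$, which lies between $1/4$ and $1$. Because the reduction has subexponential size, they also leave open whether $\mathrm P\ne\mathrm{NP}$ alone excludes a constant ratio.
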